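# A short proof of the equivalence of strict copositivity and strict semimonotonicity for self-adjoint transformations on symmetric matrices

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of a theorem of Malik and Mohan on the semidefinite linear complementarity problem: a self-adjoint linear transformation $L$ on the real symmetric matrices is strictly copositive precisely when all its principal subtransformations are strictly semimonotone. We write a positive semidefinite matrix as $BB^T$ and apply the Lagrange multiplier rule once, on an ordinary sphere. The proof uses neither the description of the faces of the semidefinite cone, nor its self-duality, nor complementary slackness. It also shows that, for self-adjoint $L$, strict semimonotonicity of $L$ alone suffices. A direct proof that the $\mathbf{R_0}$-property makes all complementary cones closed is included.

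*Keywords:* Semidefinite linear complementarity problem; Strict copositivity; Strict semimonotonicity; Principal subtransformation; Complementary cone

*AMS Subject Classifications:* 90C33, 15B48, 90C22

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, and let $S^n_+$ be its cone of positive semidefinite matrices. For a linear transformation $L\colon S^n\to S^n$ and a matrix $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for an $X$ satisfying

$$X\in S^n_+,\quad L(X)+Q\in S^n_+,\quad\text{and}\quad \operatorname{trace}\big(X(L(X)+Q)\big)=0.$$

Gowda and Song [4] carried several matrix classes of linear complementarity theory, including the strictly semimonotone matrices, over to this problem. In the classical theory, a symmetric matrix is strictly semimonotone exactly when it is strictly copositive, see [2]. Malik and Mohan [10] attached a principal subtransformation to each face of $S^n_+$ and obtained a semidefinite counterpart: for self-adjoint $L$, strict copositivity amounts to strict semimonotonicity of all these subtransformations [10, Theorem 6]. We regard this as the main theorem of their article. Their proof extends Kaplan's eigenvector test [7] to the faces of $S^n_+$. For related work over other cones, see [9,11]. For variational treatments of copositive matrices, see [5].

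In section 2, we prove the theorem by minimizing over a factor $B$ of $X=BB^T$ instead of over $X$. The feasible set becomes a sphere, which has no boundary, and the multiplier equation on it supplies the commuting product that appears in the definition of strict semimonotonicity. This substitution is a known device. It underlies the method of Burer and Monteiro [1], and it has been used to obtain optimality conditions in [3,6,8]. In particular, equation (2) below is an instance of the first-order condition in Journée et al. [6, Lemma 2]. Our contribution is to apply it to the present theorem. In section 3, for completeness, we prove the other theorem announced in the abstract of [10], on closedness of complementary cones.

The space $R^{n\times n}$ and its subspace $S^n$ carry the inner product $\langle A,B\rangle=\operatorname{trace}(A^TB)$ and the associated norm. We write $X\succeq0$ for $X\in S^n_+$, and $X\preceq 0$ for $-X\in S^n_+$. A *face* of $S^n_+$ is a nonempty convex cone $F\subseteq S^n_+$ such that

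$$X\succeq0,\quad Y-X\succeq0,\quad Y\in F\ \Rightarrow\ X\in F.$$

## 2. Strict copositivity and strict semimonotonicity of self-adjoint transformations

We use the following notions from [4,10].

*Definition 1* Let $L\colon S^n\to S^n$ be linear and let $F$ be a face of $S^n_+$.

(a) $L$ is *strictly copositive* if $\langle X,L(X)\rangle>0$ whenever $0\ne X\succeq0$.

(b) $L$ is *strictly semimonotone* if

$$X\succeq0,\quad XL(X)=L(X)X\preceq0\ \Rightarrow\ X=0.$$

(c) The *principal subtransformation* $L_{FF}$ sends $X\in\operatorname{span}F$ to the orthogonal projection of $L(X)$ onto $\operatorname{span}F$. It is *strictly semimonotone* if

$$X\in F,\quad XL_{FF}(X)=L_{FF}(X)X\in-F\ \Rightarrow\ X=0.$$

The theorem of Malik and Mohan is the equivalence of (i) and (ii) below.

THEOREM 1 *For a self-adjoint linear transformation $L\colon S^n\to S^n$, the following are equivalent.*

(i) *$L$ is strictly copositive.*

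(ii) *$L_{FF}$ is strictly semimonotone for every face $F$ of $S^n_+$.*

(iii) *$L$ is strictly semimonotone.*

*Proof* (i) $\Rightarrow$ (ii)

Let $X\in F$ and $XL_{FF}(X)\in-F$. Since $L(X)-L_{FF}(X)$ is orthogonal to $X$,

$$\langle X,L(X)\rangle=\operatorname{trace}\big(XL_{FF}(X)\big)\le0.$$

Hence $X=0$ by (i).

(ii) $\Rightarrow$ (iii)

Take $F=S^n_+$, for which $L_{FF}=L$.

(iii) $\Rightarrow$ (i)

The positive semidefinite matrices of trace one are exactly the matrices $CC^T$ with $C$ on the unit sphere of $R^{n\times n}$. Let $B$ minimize the polynomial

$$f(C)=\langle CC^T,L(CC^T)\rangle$$

on this compact sphere, and put $X=BB^T$. By homogeneity, it suffices to show that $f(B)>0$.

Since $L$ is self-adjoint and $L(X)$ is symmetric, for every $H\in R^{n\times n}$ we have

$$\frac{d}{dt}f(B+tH)\Big|_{t=0}=2\langle L(X),HB^T+BH^T\rangle=4\langle L(X)B,H\rangle. \tag{1}$$

So the gradient of $f$ at $B$ is $4L(X)B$. At a minimizer the gradient is normal to the sphere, that is,

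$$L(X)B=\lambda B\quad\text{for some real }\lambda. \tag{2}$$

Multiplying on the right by $B^T$, and then transposing, gives

$$L(X)X=\lambda X=XL(X). \tag{3}$$

As $0\neq X\succeq0$, (iii) forces $\lambda>0$. Taking traces in (3), we get $f(B)=\lambda>0$. ■

*Remark 1* The proof in [10, Lemma 2 and Theorem 6] also ends with the multiplier rule, but it must first move the minimizer away from the boundary. It selects a matrix of least rank violating strict copositivity and passes to the smallest face containing it, setting rank one aside as a separate case. It then uses the drop in rank on the relative boundary of that face to place a minimizer in the relative interior. The result is an eigenvector of some $L_{FF}$, which is why a hypothesis on all faces enters. The proof above needs none of these steps, since the multiplier rule holds on the sphere whatever the rank of $B$.

*Remark 2* The shortest alternative we know applies the standard semidefinite optimality conditions (compare [6, Lemma 1]) to a minimizer $X$ of $\langle X,L(X)\rangle$ on $\{X\succeq0\colon \operatorname{trace}X=1\}$. Let $\lambda$ be the minimum and $W=L(X)-\lambda I$. Written out in full, that route needs three ingredients:

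(a) the variational inequality for a minimum over a convex set;

(b) self-duality of $S^n_+$, to deduce $W\succeq0$;

(c) the complementarity lemma, that $X,W\succeq0$ and $\langle X,W\rangle=0$ imply $WX=0$.

The lemma in (c) is itself usually proved by factoring or diagonalizing $X$. Factoring at the outset gives $WX=0$ directly from (2), so the single derivative (1) replaces all three ingredients. The semidefiniteness of $W$ is never needed.

By Theorem 1, a self-adjoint transformation passes strict semimonotonicity on to its principal subtransformations. The next example shows that this can fail without self-adjointness, so (iii) is in general weaker than (ii).

*Example 1* Define $L\colon S^2\to S^2$ by

$$L(X)=\begin{pmatrix}2b&b+c-a\\ b+c-a&2c-2b\end{pmatrix}\quad\text{for}\quad X=\begin{pmatrix}a&b\\ b&c\end{pmatrix}.$$

Then $\langle X,L(X)\rangle=2b^2+2c^2$. If $XL(X)=L(X)X\preceq0$, it follows that $b=c=0$, and so

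$$XL(X)=\begin{pmatrix}0&-a^2\\0&0\end{pmatrix}.$$

Symmetry of this product gives $a=0$. Thus $L$ is strictly semimonotone. However, on the face $F=\{\operatorname{diag}(a,0)\colon a\ge0\}$ we have $L_{FF}=0$, which is not strictly semimonotone.

## 3. The $\mathbf{R_0}$-property and closedness of complementary cones

This section is independent of section 2, and $L$ need not be self-adjoint.

*Definition 2* Let $L\colon S^n\to S^n$ be linear and let $F$ be a face of $S^n_+$.

(a) With $F^{\triangle}=S^n_+\cap F^{\perp}$, the *complementary cone* of $L$ for $F$ is

$$K_F=\{Y-L(X)\colon X\in F,\ Y\in F^{\triangle}\}.$$

(b) $L$ has the $\mathbf{R_0}$-*property* if SDLCP$(L,0)$ has no nonzero solution.

The next result is [10, Theorem 2], where it is derived by applying a closed image lemma twice. The normalization below is the standard one behind that lemma, and we claim no new idea for it. Applied to the pair $(X,Y)$, it is needed only once.

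THEOREM 2 *Let $L\colon S^n\to S^n$ be a linear transformation with the $\mathbf{R_0}$-property. Then $K_F$ is closed for every face $F$ of $S^n_+$.*

*Proof* Since $\operatorname{span}F=F-F$, the definition of a face gives $F=S^n_+\cap\operatorname{span}F$. Hence $F\times F^{\triangle}$ is a closed cone. If $Y=L(X)$ for a pair $(X,Y)$ in this cone, then $X$ solves SDLCP$(L,0)$, so $X=Y=0$. Therefore $\|Y-L(X)\|$ has a positive minimum $\delta$ on the compact section $\|X\|+\|Y\|=1$. By homogeneity,

$$\|Y-L(X)\|\ge\delta\,(\|X\|+\|Y\|)\quad\text{on }F\times F^{\triangle}.$$

Now suppose $Y_k-L(X_k)\to Q$ with $(X_k,Y_k)\in F\times F^{\triangle}$. These pairs are bounded by the inequality, so a subsequence converges to some $(X,Y)\in F\times F^{\triangle}$. Then $Q=Y-L(X)\in K_F$. ■

## 4. Concluding remarks

(i) The nonstrict version of Theorem 1 follows at once. Recall that $L$ is *copositive* if $\langle X,L(X)\rangle\ge0$ for all $X\succeq0$, and *semimonotone* if $L+\varepsilon I$ is strictly semimonotone for every $\varepsilon>0$. Copositivity of $L$ is equivalent to strict copositivity of $L+\varepsilon I$ for every $\varepsilon>0$. Hence a self-adjoint $L$ is copositive if and only if it is semimonotone.

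(ii) The implication (iii) $\Rightarrow$ (i) of Theorem 1 is not stated in [10]. Since it also follows from the standard conditions in Remark 2, it may be known to specialists, and we have not been able to consult the full texts of [9,11]. We therefore claim only the simplification of the proof, and no priority for this implication.
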